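# The CQ algorithm with norm-free variable steps has polylogarithmic complexity in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast the CQ algorithm can solve a consistent split equality problem with $d$ unknowns and arbitrary closed convex constraints when only its steps may be changed. We give a self-adaptive step rule that uses no matrix norms and no additional projections. It produces an iterate with residual at most $\varepsilon$ within $(d+\log(1/\varepsilon))^{O(d)}$ iterations, for small $\varepsilon$ and without any regularity assumption. The iterates converge to a solution. For semialgebraic constraints, their distance to the limit is eventually at most $\exp(-k^{c/d})$, with an absolute constant $c>0$. A version with predetermined step lengths has quasi-polylogarithmic complexity. In contrast, the normalized step of Yang and Wang, under its usual conditions, can be polynomially slow for a planar constraint. The results hold for the proximal gradient method on convex composite problems that have a minimizer and whose smooth part has a Lipschitz gradient. The constants are very large, and exact arithmetic is assumed.

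**Keywords** Split equality problem · CQ algorithm · Variable step · Proximal gradient method · Complexity

**Mathematics Subject Classification** 47J25 · 65K05 · 90C25 · 90C60

## 1 Introduction

Let $C\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A,B$ be matrices with the same number of rows. The split equality problem (SEP) asks for

$$x\in C,\quad y\in Q\quad\text{with}\quad Ax=By. \tag{1}$$

We assume that it has a solution. The case $B=I$ is the split feasibility problem, for which Byrne [6] devised the CQ algorithm. Its version for (1), due to Byrne and Moudafi [7], reads

$$\left[\begin{array}{l}x_{k+1}=P_C\big(x_k-\tau_kA^\top(Ax_k-By_k)\big),\\ y_{k+1}=P_Q\big(y_k-\tau_kB^\top(By_k-Ax_k)\big).\end{array}\right. \tag{2}$$

A safe constant step depends on $\|A\|$ and $\|B\|$, and several rules avoid this dependence [11, 14, 21]. Following Yang [21], Wang [20] proved convergence for

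$$\tau_k=\frac{\varrho_k}{\max(\|A^\top(Ax_k-By_k)\|,\|B^\top(By_k-Ax_k)\|)}, \tag{3}$$

where

$$\sum_k\varrho_k=\infty,\qquad\sum_k\varrho_k^2<\infty. \tag{4}$$

He also reported an experiment in which (3) outperformed a constant step.

The known general bounds for the residual $\|Ax_k-By_k\|$ are powers of $k$. A constant step gives $O(k^{-1/2})$, and momentum gives $O(k^{-1})$ [1]. With steps alone, the silver schedule gives $O(k^{-0.635})$ at the indices $2^j$, using the norms (Bok and Altschuler [3]). The silver rate is optimal for predetermined steps in unrestricted dimension [12]. For recent work on adaptive, norm-free and normalized steps in gradient descent, see [19, 22, 23]. Linear convergence is known under linear regularity assumptions [8], while Hölder regularity again gives powers of $k$ [4].

This leaves a basic question. Can a norm-free choice of $\tau_k$ make (2) faster than every power of $k$, whatever the sets $C$ and $Q$?

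We show that it can. We correct the gradient in the denominator of (3) by the normal vector that the preceding projection has already produced, and we arrange the lengths $\varrho_k$ in nested blocks. With $d=n+m$, the results are as follows.

* A self-adaptive choice of $\varrho_k$ reaches residual $\varepsilon$ within $(d+\log(1/\varepsilon))^{O(d)}$ iterations for small $\varepsilon$. The matrix norms and the initial distance enter the full bound only through their logarithms (Theorem 1).
* For semialgebraic $C$ and $Q$, the same rule brings *every* sufficiently late iterate within $\exp(-k^{c/d})$ of the limit. The constant $c$ does not depend on the degrees of the defining polynomials (Theorem 1 and Remark 3).
* One sequence $(\varrho_k)$, which satisfies (4) and depends only on $d$, reaches residual $\varepsilon$ within $\exp(O(d\log^2\log(1/\varepsilon)))$ iterations as $\varepsilon\to0$ (Theorem 2).
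* Without the correction, no sequence satisfying (4) guarantees a residual $O(k^{-a})$ with $a>1/2$ (Section 4).

The difficulty lies in the projections. They can absorb almost all of a long step, and the boundary of a convex set can have corners at every scale. We show that each place where a block of steps fails to move occupies a definite volume in the space of subgradient directions. Distant places occupy almost disjoint volumes, so there cannot be many of them.

Several ingredients have antecedents. Long steps separated by corrective short steps are used in [10, 13], for unconstrained problems with special growth or multiscale structure. Our comparison with the continuous flow is in the spirit of [17], and we use the self-contractedness of that flow [9]. The subgradient in (6) is standard [16]. The feedback in Lemma 11 is that of trust-region methods, and the recursion in Lemma 12 imitates Parys's algorithm for parity games [18]. Volume arguments underlie the cutting-plane methods [15]. Those methods have far better bounds than ours, but they maintain a localization set and do not have the form (2). Here volumes appear only in the proof.

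## 2 Preliminary

We work with the more general problem

$$\min_{z\in\mathbb R^d}F(z),\qquad F=f+h. \tag{5}$$

Here $f:\mathbb R^d\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $h$ is proper, lower semicontinuous and convex, and the set $\mathbb S$ of minimizers is nonempty. For the SEP, $z=(x,y)$, $f(z)=\frac12\|Ax-By\|^2$, $L=\|A\|^2+\|B\|^2$, and $h$ is the indicator function of $C\times Q$.

Write $\mathbb B(z,r)$ for a closed ball, and put

$$s(z)=\operatorname{dist}(0,\partial F(z)),\qquad Z_\gamma=\{z:s(z)\le\gamma\}\quad(\gamma\ge0).$$

Since $\partial F$ has a closed graph, $s$ is lower semicontinuous. Thus $Z_\gamma$ is closed and contains $Z_0=\mathbb S$.

**Lemma 1** [5, Theorems 3.1 and 3.2] *For each $z\in\operatorname{dom}\partial F$ there is a unique Lipschitz curve $u(t)=\Phi_tz$, $t\ge0$, in $\operatorname{dom}\partial F$ with $u(0)=z$ and $-u'\in\partial F(u)$ almost everywhere. Moreover:*

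(i) *$s\circ u$ is nonincreasing, $F\circ u$ is Lipschitz, and almost everywhere $\|u'\|=s(u)$ and $(F\circ u)'=-s(u)^2$;*

(ii) *$s(\Phi_tz)\le s(p)+\|z-p\|/t$ for all $p\in\operatorname{dom}\partial F$ and $t>0$.*

**Lemma 2** *Let $u(t)=\Phi_tz$, $T\ge0$ and $c=\|u(T)-z\|$. Then:*

(i) *$\|u(T)-w\|^2\le\|z-w\|^2+2T(F(w)-F(u(T)))$ for all $w\in\operatorname{dom}F$;*

(ii) *the arc $u([0,T])$ has diameter at most $2c$;*

(iii) *if $b$ is a positive integer and $2^{-b}\le s\le2^b$ on this arc, its length is at most $8bc$.*

*Proof* For almost every $t\le T$,
$$\tfrac12\tfrac{d}{dt}\|u(t)-w\|^2\le F(w)-F(u(t))\le F(w)-F(u(T)).$$
Integration gives (i). Applying (i) on $[0,t]$ with $w=u(T)$ gives $\|u(t)-u(T)\|\le c$, and hence (ii).

For (iii), split $[0,T]$ into at most $2b$ intervals, on each of which $\sigma\le s(u)\le2\sigma$ for some $\sigma>0$. On such an interval $F$ decreases by at least $\sigma$ times the length travelled. By the subgradient inequality and (ii), it decreases by at most $2\sigma\cdot2c$. Each piece therefore has length at most $4c$. □

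**Lemma 3** *Let a bounded convex set $K\subset\mathbb R^d$ have width at least $\omega>0$ in the direction of a unit vector $a$. Then*
$$\operatorname{vol}\{\zeta\in K:|\langle\zeta,a\rangle|\le t\}\le(2td/\omega)\operatorname{vol}K .$$

*Proof* Take a section of $\overline K$ orthogonal to $a$, of area $\alpha$. The two cones joining it to points of $\overline K$ that maximize and minimize $\langle\cdot,a\rangle$ have total volume at least $\alpha\omega/d$. Hence $\alpha\le d\operatorname{vol}K/\omega$. Integrate over the sections. □

## 3 The proposed algorithms

### 3.1 The step

Choose $z_1$ and $\xi_1\in\partial F(z_1)$. If $\xi_k=0$, stop. Otherwise take a *length* $\varrho_k>0$ and compute

$$\left[\begin{array}{l}\tau_k=\varrho_k/\|\xi_k\|,\\ z_{k+1}=\operatorname{prox}_{\tau_kh}\big(z_k-\tau_k\nabla f(z_k)\big),\\ \xi_{k+1}=\nabla f(z_{k+1})-\nabla f(z_k)+(z_k-z_{k+1})/\tau_k.\end{array}\right. \tag{6}$$

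**Remark 1** For the SEP, take $z_1\in C\times Q$ and $\xi_1=\nabla f(z_1)$. The middle line of (6) is then exactly (2), and the other lines need no further projections or matrix products. If the projections are inactive, then $\xi_{k+1}=\nabla f(z_{k+1})$, and we recover (3) with the Euclidean norm in place of the maximum.

**Remark 2** The optimality condition for the proximal map gives $\xi_k\in\partial F(z_k)$. Thus $s(z_k)\le\|\xi_k\|$, and the iteration stops only at a solution. From now on we consider sequences that do not stop.

**Lemma 4** *Every step of* (6) *has the following properties.*

(i) *$\|z_{k+1}-w\|^2\le\|z_k-w\|^2+2\tau_k(F(w)-F(z_k))+\varrho_k^2$ for all $w\in\operatorname{dom}F$.*

(ii) *If $\|\xi_{k+1}\|>2L\varrho_k$, then $\|\xi_{k+1}\|\le\|\xi_k\|$ and $F(z_k)-F(z_{k+1})\ge\frac12\tau_k\|\xi_{k+1}\|^2$.*

*Proof* Drop the index $k$, mark the next iterate by $+$, and put $g=\nabla f(z)$ and $\delta=\|z^+-z\|$. Add the subgradient inequalities
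$$\begin{aligned}f(w)-f(z)&\ge\langle g,w-z\rangle,\\ h(w)-h(z^+)&\ge\langle(z-z^+)/\tau-g,\,w-z^+\rangle,\\ h(z^+)-h(z)&\ge\langle\xi-g,\,z^+-z\rangle.\end{aligned}$$
After multiplication by $2\tau$, this gives
$$2\tau(F(w)-F(z))\ge-2\varrho\delta+\delta^2+\|z^+-w\|^2-\|z-w\|^2.$$
Assertion (i) follows, and $w=z$ shows that $\delta\le\varrho$.

If $\tau L\ge1$, then $\|\xi^+\|\le(L+1/\tau)\delta\le2L\varrho$. So in (ii) we have $\tau L<1$, and $I-\tau\nabla f$ is nonexpansive. Hence $\|\xi^+\|\le\delta/\tau\le\|\xi\|$. The descent lemma for $f$ and the second inequality above, with $w=z$, give
$$F(z)-F(z^+)\ge\delta^2/\tau-L\delta^2/2\ge\delta^2/(2\tau)\ge\tfrac12\tau\|\xi^+\|^2. \qquad\square$$

**Definition 1** A *run* is a finite block of consecutive steps. If it leads from $z$ to $z'$, its *displacement*, *duration* and *error* are
$$D=\|z'-z\|,\qquad T=\sum\tau_k,\qquad\eta=\Big(\sum\varrho_k^2\Big)^{1/2}.$$
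Its *arc* is $\{\Phi_tz:0\le t\le T\}$. We write $\xi'$ for the subgradient computed at $z'$.

**Lemma 5** *For every run and every $\gamma\ge0$:*

(i) *$\|z'-\Phi_Tp\|^2\le\|z-p\|^2+\eta^2$ for all $p\in\operatorname{dom}\partial F$;*

(ii) *$\operatorname{dist}(z',Z_\gamma)\le\operatorname{dist}(z,Z_\gamma)+\eta$ and $D\le2\operatorname{dist}(z,Z_\gamma)+\gamma T+\eta$;*

(iii) *the arc has diameter at most $2(D+\eta)$, and any two iterates of the run are within $2D+4\eta$ of each other.*

*Proof* Starting from $p$, define $p_{k+1}=\Phi_{\tau_k}p_k$. Lemmas 2(i) and 4(i) give
$$\begin{aligned}\|p_{k+1}-z_k\|^2&\le\|p_k-z_k\|^2+2\tau_k(F(z_k)-F(p_{k+1})),\\ \|z_{k+1}-p_{k+1}\|^2&\le\|z_k-p_{k+1}\|^2+2\tau_k(F(p_{k+1})-F(z_k))+\varrho_k^2.\end{aligned}$$
Adding these and summing over $k$ proves (i).

For (ii), let $p$ be a point of $Z_\gamma$ nearest to $z$, and note that $\Phi_Tp\in Z_\gamma$ and $\|\Phi_Tp-p\|\le\gamma T$. Finally, (i) with $p=z$ places each iterate within $\eta$ of the corresponding point of the arc. Lemma 2(ii) then gives (iii). □

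### 3.2 Blocks of step lengths

In this subsection and the next, fix a power of two $b\ge\max(d,2^{10})$. All thresholds $\gamma$ satisfy $\gamma\ge2^{-b}$. A geometric progression of ratio $b$ has at most $1+3b/10\le b/3$ terms in $(4^{-b},2^b]$.

A *routine* is a rule that selects the lengths of a run. Our bounds on the errors and the numbers of steps of routines hold unconditionally. All other assertions about them are made for runs along which

$$L\le2^b\quad\text{and}\quad\|\xi_k\|\le2^b. \tag{7}$$

**Lemma 6** *Let a run satisfy* (7) *and $\operatorname{dist}(z',Z_\gamma)>\eta$.*

(i) *If it contains $N$ disjoint subruns of displacement at least $\ell\ge4\eta$, then $N\ell\le16b(D+\eta)$.*

(ii) *If $D\ge3\eta>0$, there are $w\in\mathbb B(z,3D)$ and $\zeta\in\partial F(w)$ such that*
$$\|\zeta\|>\gamma,\qquad\Big\langle\frac{\zeta}{\|\zeta\|},\frac{z-z'}{D}\Big\rangle\ge\frac1{16b}.$$

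*Proof* By Lemma 5(i), $\Phi_Tz\notin Z_\gamma$. Hence $\gamma<s\le2^b$ on the arc, and its length is at most $8b(D+\eta)$. Each subrun in (i) accounts for at least $\ell-2\eta\ge\ell/2$ of this length.

For (ii), let $u(t)=\Phi_tz$ and $a=(z'-z)/D$. Then
$$\int_0^T\langle u',a\rangle\,dt\ge D-\eta\ge\frac{D+\eta}2\ge\frac1{16b}\int_0^T\|u'\|\,dt .$$
Take $w=u(t)$ and $\zeta=-u'(t)$ at a suitable $t$. □

We now measure the variety of subgradient directions on a set $X\subseteq\mathbb R^d$. Let $J(\gamma)$ be the set of integers $j$ with $\gamma/2<2^j<2^b$. It has at most $2b$ elements. For $j\in J(\gamma)$, define

$$K_j(X,\gamma)=\operatorname{conv}\Big(\{0\}\cup\Big\{\frac\zeta{\|\zeta\|}:\zeta\in\partial F(X),\ \|\zeta\|\ge\max(\gamma,2^j)\Big\}\Big)+\mathbb B(0,b^{-6}).$$

Let $|K|$ denote volume, normalized so that $|\mathbb B(0,b^{-6})|=1$, and put

$$V(X,\gamma)=\sum_{j\in J(\gamma)}|K_j(X,\gamma)|.$$

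This quantity is nondecreasing in $X$ and nonincreasing in $\gamma$, and

$$V(X,\gamma)\le2b(2b^6)^d<b^{9d}. \tag{8}$$

**Definition 2** An *escape routine of level $\nu\geq1$* is a family of routines $\mathsf E(r)$, $0<r\le2^b$, with error at most $b^{-40}r$ and with the following property. For each run of $\mathsf E(r)$ and each $\gamma$ with $V(\mathbb B(z,12r),\gamma)<\nu$,

$$D\ge r\quad\text{or}\quad\operatorname{dist}(z',Z_\gamma)\le r/b^2. \tag{9}$$

The empty routine has level $1$. Indeed, $V<1$ forces $J(\gamma)=\emptyset$, so $\gamma\ge2^b$, and then $z\in Z_\gamma$ by (7). We shall raise the level to $b^{9d}$, where the volume condition always holds.

Given an escape routine $\mathsf E$ of level $\nu$, define three more routines.

* The *uniform routine* $\mathsf U(r)$ consists of $b^{85}$ steps of length $b^{-83}r$.
* The *return routine* $\mathsf R(r)$, for $r\le2^b/b$, is $\mathsf U(r)$ if $r\le4^{-b}$. Otherwise it is $\mathsf E(br)$ followed by $\mathsf R(r/b)$.
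* The *trial* $\mathsf M(\lambda)$ of *scale* $\lambda\le2^b/b^2$ is $\mathsf U(\lambda)$ if $\lambda\le4^{-b}$. Otherwise it is $\mathsf R(4\lambda)$ followed by $b^{77}$ rounds. Each round consists of $\mathsf R(b^{-28}\lambda)$ and then one step of length $b^{-67}\lambda$.

A trial *succeeds* if its displacement is at least $\lambda$, and *fails* otherwise. The errors satisfy

$$\eta(\mathsf U(r))\le b^{-40}r,\qquad\eta(\mathsf R(r))\le2b^{-39}r,\qquad\eta(\mathsf M(\lambda))\le b^{-28}\lambda. \tag{10}$$

The last bound follows from $64b^{-78}+b^{77}(4b^{-134}+b^{-134})\le b^{-56}$.

Suppose that every $\mathsf E(r)$ has at most $W$ steps, where $W\ge b^{85}$. Since $\mathsf R$ calls $\mathsf E$ at most $b/3$ times, it has at most $bW/2$ steps. Hence $\mathsf M$ has at most $b^{78}W$ steps.

**Lemma 7** *Let $r\le4^{-b}$, and let a run of $\mathsf U(r)$ end with $\|\xi'\|>2^{-b}$. Then $D\ge r$. If also $\operatorname{dist}(z,Z_\gamma)\le r$, then $\|\xi'\|\le16\gamma$.*

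*Proof* Here $2L\varrho_k\le2^{-b}$. By backward induction, Lemma 4(ii) applies to every step. Thus $\|\xi_k\|$ is nonincreasing and lies in $(2^{-b},2^b]$.

Cut the run into $2b$ equal parts. In one of them, $\|\xi_k\|$ stays between its initial value $\sigma$ and $\sigma/2$. Let this part lead from $w$ to $w'$ and have duration $t$. Its lengths sum to $br/2$, so $t\sigma\ge br/2$. Moreover,
$$\sigma\|w-w'\|\ge F(w)-F(w')\ge t\sigma^2/8.$$
Hence $\|w-w'\|\ge t\sigma/8\ge br/16$, and Lemma 5(iii) gives $D\ge r$.

If $\operatorname{dist}(z,Z_\gamma)\le r$, then $\operatorname{dist}(w,Z_\gamma)\le2r$, and Lemma 5(ii) gives $t\sigma/8\le5r+\gamma t$. Since $5r\le t\sigma/16$, we obtain $\|\xi'\|\le\sigma\le16\gamma$. □

**Lemma 8** *Let a run of $\mathsf R(r)$ start within $r$ of $Z_\gamma$. Suppose that $X$ contains the ball of radius $12br$ about each of its iterates, and that $V(X,\gamma)<\nu$. Then $\|\xi'\|\le32\gamma$.*

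*Proof* Suppose $r>4^{-b}$. We claim that the initial call $\mathsf E(br)$ ends within $r/b$ of $Z_{(1+2/b)\gamma}$. This is clear under the second alternative in (9). Under the first, Lemma 5(ii) shows that the duration $t$ of the call satisfies $br\le3r+\gamma t$. Thus $t\ge br/(2\gamma)$, and Lemma 1(ii) gives $s(\Phi_tz)\le(1+2/b)\gamma$. The call ends within $b^{-39}r$ of $\Phi_tz$, which proves the claim.

By the monotonicity of $V$, the argument applies to each successive call. As $(1+2/b)^{b/3}<2$, the final routine $\mathsf U(r')$ starts within $r'$ of $Z_{2\gamma}$. This is also true when $r\le4^{-b}$. By Lemma 7, either $\|\xi'\|\le2^{-b}\le\gamma$ or $\|\xi'\|\le32\gamma$. □

**Lemma 9** *Let a trial of scale $\lambda$ start at $z$ and fail. If $v=\min_{\mathbb B(z,4\lambda)}s>2^{-b}$, then*
$$\lambda>4^{-b}\quad\text{and}\quad V(\mathbb B(z,50b\lambda),b^7v)\ge\nu.$$

*Proof* Since $\|\xi'\|\ge s(z')\ge v$, Lemma 7 excludes $\lambda\le4^{-b}$. By Lemma 5(iii), the iterates lie in $\mathbb B(z,3\lambda)$ and the arc lies in $\mathbb B(z,4\lambda)$. The speed along the arc is therefore at least $v$, and Lemma 2(iii) gives

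$$Tv\le16b\lambda. \tag{11}$$

Suppose that $V(\mathbb B(z,50b\lambda),b^7v)<\nu$. By Lemma 8, the initial call $\mathsf R(4\lambda)$ ends in $Z_{32b^7v}$. By (10) and Lemma 5(ii), all later iterates of the trial are within $b^{-28}\lambda$ of this set. Applying Lemma 8 again, each call $\mathsf R(b^{-28}\lambda)$ ends with $\|\xi\|\le2^{10}b^7v\le b^8v$. The steps that follow these calls yield
$$T\ge b^{77}\,\frac{b^{-67}\lambda}{b^8v}=\frac{b^2\lambda}{v},$$
contrary to (11). □

### 3.3 Raising the level

Call a run *stalled* for $(r,\gamma)$ if its error is at most $b^{-40}r$ and it violates (9). By Lemma 5, its iterates are within $3r$ of each other and farther than $r/(2b^2)$ from $Z_\gamma$. Consequently:

(a) Lemma 6 applies to each of its subruns.

(b) Lemma 9 applies, with $v>\gamma$, to each of its failed trials of scale at most $b^{-28}r$.

(c) By Lemma 6(i), it contains at most $32b^{29}\le b^{30}/2$ disjoint successful trials of scale $b^{-28}r$.

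The next lemma is the central estimate.

**Lemma 10** *Let a stalled run start at $z$ and contain $N\le2b$ failed trials of a common scale $\lambda\le b^{-28}r$. Suppose that the subrun between the starting points of any two of them has displacement at least $b^8\lambda$ and at least three times its error. Then*
$$V(\mathbb B(z,12r),\gamma)\ge\tfrac45N\nu .$$

*Proof* Write $K_j=K_j(\mathbb B(z,12r),\gamma)$ and $V=\sum_j|K_j|$. Let the $i$th trial start at $w_i$. Let $p_i$ minimize $s$ on $\mathbb B(w_i,4\lambda)$, and put $v_i=s(p_i)>\gamma$. Define
$$K_{ij}=K_j(\mathbb B(w_i,50b\lambda),b^7v_i)\quad\text{for }j\in J(b^7v_i),$$
and $K_{ij}=\emptyset$ for the other $j\in J(\gamma)$. Then $K_{ij}\subseteq K_j$, and $\sum_j|K_{ij}|\ge\nu$ by (b).

*Step 1. Each overlap lies in a thin slab.* Fix $i\ne l$, and put $D=\|w_l-w_i\|$ and $a=(w_l-w_i)/D$. Suppose that $K_{ij}$ and $K_{lj}$ are both nonempty. Take $w\in\mathbb B(w_i,50b\lambda)$ and $\zeta\in\partial F(w)$ with $\|\zeta\|\ge2^j>b^7v_l/2$. Monotonicity of $\partial F$ gives
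$$\langle\zeta,p_l-w\rangle\le v_l\|p_l-w\|.$$
Since $\|p_l-w-Da\|\le100b\lambda\le100b^{-7}D$, it follows that
$$\langle\zeta/\|\zeta\|,a\rangle\le100b^{-7}+4b^{-7}\le b^{-6}.$$
Hence $\langle\cdot,a\rangle\le2b^{-6}$ on $K_{ij}$. By symmetry, $\langle\cdot,a\rangle\ge-2b^{-6}$ on $K_{lj}$.

*Step 2. The slab carries little volume.* Let $j_0=\min J(\gamma)$, so that $2^{j_0}\le\gamma$ and $K_j\subseteq K_{j_0}$ for all $j$. Apply Lemma 6(ii) to the subrun between $w_i$ and $w_l$. Since $D\le3r$, the point it provides lies in $\mathbb B(z,12r)$. As $0\in K_{j_0}$, the width of $K_{j_0}$ in the direction $a$ is at least $1/(16b)$. Lemma 3 and $d\le b$ now give
$$|K_{ij}\cap K_{lj}|\le4b^{-6}\cdot d\cdot16b\,|K_{j_0}|\le64b^{-4}V.$$

*Step 3. Summation.* There are at most $2b$ indices $j$ and at most $2b^2$ pairs $i<l$. Therefore
$$N\nu\le\sum_{i,j}|K_{ij}|\le\sum_j\Big(|K_j|+\sum_{i<l}|K_{ij}\cap K_{lj}|\Big)\le V+\frac{256}bV\le\frac54V. \qquad\square$$

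We use this estimate in two ways. The first adapts the scale to the observed displacements.

**Lemma 11** *Let $\mathsf E^+(r)$ consist of $b^{30}$ trials, the first of scale $\lambda_0=b^{-28}r$. After a failure, divide the scale by $b$. After a success, multiply it by $b$, unless it already equals $\lambda_0$. Then $\mathsf E^+$ is an escape routine of level $b\nu$ with at most $b^{108}W$ steps.*

*Proof* The number of steps is clear, and the error is at most $b^{15}b^{-28}\lambda_0=b^{-41}r$. It remains to show that a stalled run of $\mathsf E^+(r)$ satisfies $V(\mathbb B(z,12r),\gamma)\ge b\nu$.

The scale cannot rise more often than it falls. So the successes at scales below $\lambda_0$ are no more numerous than the failures. By (c), there are at least $b^{30}/4$ failures. By (b), they occur at no more than $b/3$ scales. Thus some scale $\lambda$ has at least $b^{28}$ failures. Select every $b^{12}$-th of these, until $2b$ have been selected.

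Consider the subrun between the starting points of two selected trials. Let $D$ be its displacement, $\eta$ its error, and $\mu\ge\lambda$ the largest scale of its trials. By (10), $\eta\le b^{-13}\mu$.

The scale returns to $\lambda$ after each failure at $\lambda$ in this subrun. Hence the subrun contains at least $b^{12}$ successes of scale $\lambda/b$. It also contains a success of scale $\mu/b$: we have just seen this if $\mu=\lambda$, and otherwise the scale has to rise to $\mu$. Lemma 5(iii) gives $\mu/b\le2D+4\eta$, so
$$D\ge\mu/(4b)\ge3\eta .$$
If $\mu\ge b^{10}\lambda$, then $D\ge b^8\lambda$. Otherwise $\eta\le b^{-3}\lambda$, and Lemma 6(i) with $\ell=\lambda/b$ gives $b^{11}\lambda\le32bD$. Again $D\ge b^8\lambda$.

Lemma 10 with $N=2b$ completes the proof. □

The second construction needs no observations.

**Lemma 12** *Let $\mathsf E^\circ(r)=\mathsf U(r)$ for $r\le4^{-b}$. For larger $r$, let it consist of $b^{30}$ trials of scale $b^{-28}r$, then $\mathsf E^\circ(r/b)$, and then $b^{30}$ more trials of scale $b^{-28}r$. Then $\mathsf E^\circ$ is an escape routine of level $3\nu/2$ with at most $b^{109}W$ steps.*

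*Proof* The number of steps is at most $(b/3)\cdot2b^{108}W+b^{85}\le b^{109}W$. For the other assertions we use induction on the depth of the recursion. The base case follows from (10) and Lemma 7. In the inductive step, the squared error is at most $3b^{-82}r^2\le b^{-80}r^2$.

Suppose that a run is stalled and $V(\mathbb B(z,12r),\gamma)<3\nu/2$. By (c), each of its two groups of trials contains a failure. The middle call starts in $\mathbb B(z,3r)$, so the induction hypothesis applies to it. It cannot end within $r/b^3$ of $Z_\gamma$, and therefore has displacement at least $r/b$.

By Lemma 5(iii), the two failed trials start at least $r/(4b)$ apart. Lemma 10 with $N=2$ gives $V(\mathbb B(z,12r),\gamma)\ge8\nu/5$, a contradiction. □

### 3.4 Convergence and complexity

Both algorithms perform (6) in stages $b=b_0,2b_0,4b_0,\dots$, where $b_0$ is the least power of two that is at least $\max(d,2^{10})$. Each stage starts where the previous one ended.

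**Algorithm 1 (self-adaptive lengths)** At stage $b$, apply Lemma 11 $9d$ times, beginning with the empty routine, and form the return routine $\mathsf R$ of the result. Run $\mathsf R(2^i)$ for $i=-2b,-2b+1,\dots,b/2$. End the stage early if one of these calls finishes with $\|\xi'\|\le2^{5-b}$.

**Algorithm 2 (predetermined lengths)** At stage $b$, apply Lemma 12 $16d\log_2b$ times, beginning with the empty routine, and form the return routine $\mathsf R$ of the result. Run $\mathsf R(b)$.

In both cases the level is at least $b^{9d}$. By (8) and Lemma 8, with $X=\mathbb R^d$ and $\gamma=2^{-b}$, we have the following under (7):

$$\text{if }\mathsf R(r)\text{ starts within }r\text{ of }\mathbb S,\text{ it ends with }\|\xi'\|\le2^{5-b}. \tag{12}$$

After $q$ applications of either lemma, the escape routine has at most $b^{85+109q}$ steps, so a stage has at most $b^{88+109q}$. Hence the indices reached by the end of stage $b$ satisfy

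$$k\le b^{1100d}\ \text{ for Algorithm 1},\qquad k\le b^{1800d\log_2b}\ \text{ for Algorithm 2}. \tag{13}$$

Put $\Delta=\operatorname{dist}(z_1,\mathbb S)$ and, for $0<\varepsilon\le1$,
$$\beta=\max\big\{2^{10},\ d,\ 4\log_2\max(L,\Delta,\|\xi_1\|,1/\varepsilon)\big\}.$$

**Theorem 1** *Let $(z_k)$ be generated by Algorithm 1 for problem* (5), *under the assumptions of Section 2.*

(i) *For some $k\le\beta^{1300d}$,*
$$\|\xi_k\|\le\varepsilon\quad\text{and}\quad F(z_k)-\min F\le\varepsilon^2/2. \tag{14}$$
*For a consistent SEP, this gives $x_k\in C$, $y_k\in Q$ and $\|Ax_k-By_k\|\le\varepsilon$.*

(ii) *The sequence $(z_k)$ converges to a point $z_\infty\in\mathbb S$.*

(iii) *Suppose that on each bounded set an error bound $\operatorname{dist}(z,\mathbb S)\le\kappa(F(z)-\min F)^\alpha$ holds for some $\kappa,\alpha>0$. Then, for all sufficiently large $k$,*
$$\|z_k-z_\infty\|\le\exp\big(-k^{1/(1200d)}\big).$$

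*Proof* Let $\eta_b$ be the error of stage $b$, let $\Delta_b$ be the distance from its starting point to $\mathbb S$, and put $a_b=\max(4^{-b},\Delta_b)$.

*Step 1. Every stage $b\ge\beta$ satisfies* (7). By (10), the calls of a stage up to and including $\mathsf R(r)$ have total error at most $4b^{-39}r$. In particular, $\eta_b\le b^{-38}2^{b/2}$ for every stage. For $b\ge\beta$, Lemma 5(ii) gives
$$\Delta_b\le\Delta+2^{b/4}\le2^{1+b/4}.$$
All lengths up to the end of stage $b$ are at most $2^{b/2}$. Lemma 4(ii) therefore yields
$$\|\xi_k\|\le\max(\|\xi_1\|,2L\,2^{b/2})\le2^b.$$

*Step 2. Proof of* (i). Let $b\ge\beta$, and let $r$ be the least number $2^i\ge2\Delta_b$ with $i\ge-2b$. Then $r\le4a_b\le2^{b/2}$. If the stage reaches the call $\mathsf R(r)$, that call starts within $\Delta_b+2b^{-39}r\le r$ of $\mathbb S$. By (12), the stage ends no later than this call, with

$$\|\xi'\|\le2^{5-b}\quad\text{and}\quad\eta_b\le b^{-38}a_b. \tag{15}$$

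Its final point $z'$ is within $2^{2+b/4}$ of $\mathbb S$, so $F(z')-\min F\le2^{7-3b/4}$. Since $\varepsilon\ge2^{-b/4}$, this point satisfies (14). The first stage with $b\ge\beta$ has $b<2\beta\le\beta^{1.1}$, and (13) gives (i).

*Step 3. Proof of* (ii) *and* (iii). For $b\ge\beta$, (15) gives $a_{2b}\le(1+b^{-38})a_b$. Hence $a_{b'}\le2a_b$ for all later stages $b'$, and the errors of all stages from $b$ onward sum to at most $a_b$. Apply Lemma 5(i) with $p$ equal to the solution nearest to the start of stage $b$. Since $\Phi_tp=p$, we obtain

$$\|z_k-z_l\|\le4a_b\quad\text{for all iterates from stage }b\text{ onward}. \tag{16}$$

In particular, the sequence is bounded. By (15) and the closedness of the graph of $\partial F$, every cluster point of the stage endpoints lies in $\mathbb S$. Thus $a_b\to0$, and (16) proves (ii).

By (15) and boundedness, $F-\min F=O(2^{-b/2})$ at the start of stage $b$. Under the error bound, (16) then gives
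$$\|z_k-z_\infty\|=O(4^{-b}+2^{-\alpha b/2})$$
throughout that stage. Since $b\ge k^{1/(1100d)}$ by (13), assertion (iii) follows. □

**Theorem 2** *The lengths of Algorithm 2 depend only on $d$ and satisfy* (4). *Under the assumptions of Section 2, its iterates converge to a point of $\mathbb S$. With $\bar\beta=\max(\beta,\Delta+1)$, condition* (14) *holds for some*
$$k\le\bar\beta^{\,2200\,d\log_2\bar\beta}.$$

*Proof* The construction in Lemma 12 never refers to the iterates. Stage $b$ has error at most $2b^{-38}$, so $\sum_k\varrho_k^2\le1$. The stage begins with $b^{30}$ trials of scale $b^{-26}$, and the lengths in any trial sum to at least its scale. Hence $\sum_k\varrho_k=\infty$.

By Lemmas 5(i) and 4(ii), all iterates lie within $\Delta+1$ of a fixed solution, and $\|\xi_k\|\le\max(\|\xi_1\|,2L)$. Thus (7) and (12) apply to every stage $b\ge\bar\beta$. Such a stage ends with
$$\|\xi'\|\le2^{5-b}\quad\text{and}\quad F(z')-\min F\le b\,2^{5-b},$$
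which implies (14). The first such stage has $b\le\bar\beta^{1.1}$, and the bound on $k$ follows from (13).

Finally, a subsequence of the stage endpoints converges to some $p\in\mathbb S$. For $k\ge l$, Lemma 5(i) gives
$$\|z_k-p\|^2\le\|z_l-p\|^2+\sum_{j\ge l}\varrho_j^2.$$
Hence $z_k\to p$. □

**Remark 3** Theorems 1(i), 1(ii) and 2 place no condition on $C$ and $Q$ beyond closedness, convexity and consistency. If both sets are semialgebraic, then $\operatorname{dist}(\cdot,\mathbb S)$ and $f$ are continuous semialgebraic functions with the same zeros on $C\times Q$. The Łojasiewicz inequality [2, Corollary 2.6.7] bounds a power of the first by a multiple of the second on each compact semialgebraic subset. So Theorem 1(iii) applies. This covers every consistent instance of the ball and box problem tested in [20].

**Remark 4** Neither algorithm uses $L$, $\Delta$, $\varepsilon$ or the constants of an error bound. Without an error bound, the accuracy (14) is asserted at the end of a stage, not at every later iterate. We have not optimized the exponents, and with their present values the algorithms are not practical.

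## 4 A demonstration example

We compare the rules (3) and (6) on an example that can be analyzed by hand. Fix an even integer $\ell\ge4$, and let
$$C=\{(u,v)\in\mathbb R^2:v\ge u^\ell\},\qquad Q=\{0\}\subset\mathbb R,\qquad A(u,v)=v,\qquad B=1.$$
The origin is the only solution. Start from $x_1=(1,1)$ and $y_1=0$.

**Proposition 1** *For any positive sequence $(\varrho_k)$, the iteration* (2)–(3) *on this example satisfies*
$$\|Ax_k-By_k\|\ge\Big(1+\ell^2\sum_{j<k}\varrho_j\Big)^{-\ell/(\ell-2)}.$$

*Proof* Suppose that $x_k=(u_k,u_k^\ell)$ with $u_k>0$. Then $x_{k+1}$ is the projection of $(u_k,u_k^\ell-\varrho_k)\notin C$. It is therefore a boundary point $(u_{k+1},u_{k+1}^\ell)$, and
$$u_k-u_{k+1}=\mu\ell u_{k+1}^{\ell-1},\qquad\mu=u_{k+1}^\ell-u_k^\ell+\varrho_k>0.$$
It follows that $0<u_{k+1}<u_k$ and $\mu\le\varrho_k$. By the mean value theorem,
$$u_{k+1}^{2-\ell}-u_k^{2-\ell}\le(\ell-2)u_{k+1}^{1-\ell}(u_k-u_{k+1})\le\ell^2\varrho_k.$$
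Sum these inequalities and use $\|Ax_k-By_k\|=u_k^\ell$. □

Under (4), $\sum_{j<k}\varrho_j=O(\sqrt k)$. The residual is then at least a constant times $k^{-\ell/(2\ell-4)}$, and $\ell/(2\ell-4)\to1/2$ as $\ell\to\infty$. More generally, convergence is no faster than a power of $k$ whenever $\varrho_k$ grows at most polynomially. This includes every rule for (2) with bounded steps, since such a rule corresponds to $\varrho_k=\tau_ku_k^\ell\le\tau_k$.

On the same example, for every $\ell$, Theorem 1(iii) shows that Algorithm 1 satisfies $\|x_k\|\le\exp(-k^{1/3600})$ for all sufficiently large $k$. Both methods perform the iteration (2), and they differ only in the choice of $\tau_k$.
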